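\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\retr}{\operatorname{Retr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Riemannian Accelerated Zeroth-order Descent:\\ A Shorter Proof and a Larger Smoothing Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Pan, Wang and Jiang (2024) gave an accelerated algorithm for minimizing a nonconvex function on a $d$-dimensional Riemannian manifold from function values alone. It finds an $\epsilon$-approximate first-order stationary point with $\bigO(d\epsilon^{-7/4})$ queries and, with high probability, a second-order one with $\tilde\bigO(d\epsilon^{-7/4})$ queries. We give a short, self-contained proof of both bounds, for the same algorithm, parameters and assumptions. The decrease of the objective follows by summing a three-point difference formula along the momentum direction. The escape from saddle points follows from one lemma on a perturbed linear recurrence, once the finite-difference estimator is differentiated. The proof also enlarges the admissible smoothing parameter in the second-order result from $\tilde\bigO(\epsilon^{7/8}d^{-1/2})$ to $\tilde\bigO(\epsilon^{1/2}d^{-1/2})$.
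\end{abstract}

\section{Introduction}

In statistics and robotics, an objective is often available only through its values, while its variable lies on a sphere or a manifold of matrices. Such tasks take the form
\begin{equation}\label{eq.main}
\min_{x\in\M}\ f(x),
\end{equation}
where $\M$ is a $d$-dimensional Riemannian manifold and $f\ge f_{\rm low}$ is smooth and possibly nonconvex. The cost of a \emph{zeroth-order} algorithm for \eqref{eq.main} is the number of values it queries. \citet{li2023stochastic} reached an $\epsilon$-approximate first-order stationary point with $\bigO(d\epsilon^{-2})$ queries. \citet{he2024} lowered this to $\bigO(d\epsilon^{-7/4})$ with their Riemannian accelerated zeroth-order gradient descent (RAZGD), and reached second-order stationary points at an extra polylogarithmic cost.

RAZGD is easy to state: it runs the restarted Nesterov method of \citet{li2022restarted} in a tangent space, with finite differences in place of gradients. Its analysis is long in two places. To show that the objective decreases, one diagonalizes a frozen Hessian and treats two ranges of eigenvalues by different arguments. To show that saddle points are escaped, one imports a series of matrix estimates from \citet{jin2018accelerated} and carries an additive estimation error through them. We therefore ask: \textit{Can both steps be proved directly, in a few lines each?}

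The closest simplification we know is due to \citet{marumo2024}. For exact gradients and a different momentum schedule, they avoid the diagonalization by means of a potential function containing two gradient terms. They do not treat saddle points. Table~\ref{tab.compare} compares the arguments, and Appendix~\ref{sec.related} discusses other work and the origin of the ideas we use.

\begin{table}[t]
\centering\small
\caption{How analyses of restarted Nesterov methods handle the two main steps. The last column is the smoothing parameter allowed in the second-order guarantee.}\label{tab.compare}
\medskip
\begin{tabularx}{\textwidth}{@{}p{2.7cm}XXp{2.6cm}@{}}
\toprule
Analysis & Function value decrease & Escape from saddle points & Smoothing\\
\midrule
\citet{li2022restarted} & Eigenbasis, two spectral cases & Coupling, with lemmas of \citet{jin2018accelerated} & Exact gradients\\
\addlinespace
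\citet{marumo2024} & Potential with gradient terms; trapezoidal and Jensen-type inequalities & Not treated & Exact gradients\\
\addlinespace
\citet{he2024} & Eigenbasis, two spectral cases, with errors & Coupling with additive errors, and lemmas of \citet{jin2018accelerated} & $\tilde\bigO(\epsilon^{7/8}d^{-1/2})$\\
\addlinespace
This paper & One telescoping sum & Coupling, with one lemma proved here & $\tilde\bigO(\epsilon^{1/2}d^{-1/2})$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Contributions.} We reprove the main complexity results of \citet[Theorems 4.1 and 4.2]{he2024}, using only calculus and linear algebra.
\begin{itemize}
\item We replace the spectral analysis of the decrease (their Lemmas E.3--E.6 and Corollary E.1) by a three-point inequality that telescopes (Lemmas~\ref{lem.three} and~\ref{lem.decrease}).
\item We show that the Jacobian of the estimator is close to the Hessian (Lemma~\ref{lem.estimator}). The difference of two runs then obeys a recurrence with no additive error, whose growth is established in Lemma~\ref{lem.growth}.
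\item As a consequence, the smoothing parameter may be of order $\epsilon^{1/2}d^{-1/4}$ for first-order points and, up to logarithms, $\epsilon^{1/2}d^{-1/2}$ for second-order points. The original exponents of $\epsilon$ are $5/8$ and $7/8$.
\end{itemize}
\citet{he2024} also state an asymptotic result for a different subroutine (their Option II), which we do not consider. Their numbering is quoted from the arXiv version of May 2024.

\section{Preliminaries: Optimization over manifolds}

We use the standard notions of \citet{boumal2023introduction}. The tangent space $\T_x\M$ has inner product $\inner{\cdot}{\cdot}$, and $\mathbb{B}_{x,r}$ is its closed ball of radius $r$ about the origin. The Riemannian gradient and Hessian are $\grad f$ and $\Hess f$. Constants in $\bigO(\cdot)$ and $\Theta(\cdot)$ depend only on the constants in the assumptions of Section~\ref{sec.assumptions}, and $\tilde\bigO(\cdot)$ also hides logarithms.

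\begin{definition}
A point $x$ is an $\epsilon$-approximate first-order stationary point if $\norm{\grad f(x)}\le\bigO(\epsilon)$. It is an $\epsilon$-approximate second-order stationary point if also $\lambda_{\min}(\Hess f(x))\ge-\bigO(\sqrt\epsilon)$.
\end{definition}

A \emph{retraction} is a smooth map $\retr_x:\T_x\M\to\M$ with $\retr_x(0)=x$ whose differential $T_{x,s}=\mathrm{D}\retr_x(s)$ is the identity at $s=0$. The \emph{pullback} $\hat f_x=f\circ\retr_x$ is a function on a Euclidean space. For $s\in\T_x\M$ and a smooth curve $\Gamma$ with intrinsic acceleration $\Gamma''$, the chain rule gives
\begin{equation}\label{eq.chain}
\begin{aligned}
\nabla\hat f_x(s)&=T_{x,s}^*\grad f(\retr_x(s)),\\
(f\circ\Gamma)''&=\inner{\Hess f(\Gamma)\Gamma'}{\Gamma'}+\inner{\grad f(\Gamma)}{\Gamma''}.
\end{aligned}
\end{equation}

\section{The Riemannian Accelerated Zeroth-order Algorithm}

\begin{definition}
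Fix an orthonormal basis $e_1,\dots,e_d$ of $\T_x\M$. The zeroth-order estimator with smoothing parameter $\mu>0$ is
\[
g_x(s;\mu)=\sum_{i=1}^d\frac{\hat f_x(s+\mu e_i)-\hat f_x(s-\mu e_i)}{2\mu}\,e_i .
\]
\end{definition}

One evaluation costs $2d$ queries. We now recall RAZGD with Option I from \citet{he2024}. The constants $l$ and $b$ are those of Assumption~\ref{as.grad}.

\paragraph{Algorithm 1 (RAZGD).} Given $x_0\in\M$, for $t=0,1,\dots$ put $x=x_t$ and compute $g=g_x(0;\mu_0)$.
\begin{enumerate}
\item \emph{Gradient descent step.} If $\norm g\ge lB$, set $x_{t+1}=\retr_x(-\min\{\eta,b/\norm g\}\,g)$.
\item \emph{Tangent space step.} Otherwise draw a fresh $\xi$ uniformly from $\mathbb{B}_{x,r}$, set $s_{-1}=s_0=\xi$, and for $k=0,\dots,K-1$ compute
\begin{equation}\label{eq.update}
y_k=s_k+(1-\theta)(s_k-s_{k-1}),\qquad s_{k+1}=y_k-\eta\,g_x(y_k;\mu).
\end{equation}
\begin{enumerate}
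\item At the first $n\le K$ with $n\sum_{j=1}^n\norm{s_j-s_{j-1}}^2>B^2$, leave the loop and set $x_{t+1}=\retr_x(s_n)$. We say that the step \emph{triggers}.
\item If there is no such $n$, let $K_0$ minimize $\norm{s_{k+1}-s_k}$ over $\lfloor K/2\rfloor\le k\le K-1$, and set
\[
y^*=\frac1{K_0+1}\sum_{k=0}^{K_0}y_k,\qquad x_{t+1}=\retr_x(y^*).
\]
\end{enumerate}
\end{enumerate}
As in the original analysis, the \emph{output} is the point $x_{t+1}$ produced the first time case (b) occurs.

\section{Convergence Analysis}

\subsection{Assumptions}\label{sec.assumptions}

The following are the assumptions of \citet{he2024}. Each holds for all $x\in\M$, with constants $b,l,\rho,\sigma_{\min},\sigma_{\max}>0$ and $\tau\ge0$ independent of $x$.

\begin{assumption}\label{as.grad}
The gradient $\nabla\hat f_x$ is $l$-Lipschitz on $\mathbb{B}_{x,b}$.
\end{assumption}

\begin{assumption}\label{as.hess}
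The Hessian $\nabla^2\hat f_x$ is $\rho$-Lipschitz on $\mathbb{B}_{x,b}$ in operator norm.
\end{assumption}

\begin{assumption}\label{as.retr}
For $s\in\mathbb{B}_{x,b}$, the singular values of $T_{x,s}$ lie in $[\sigma_{\min},\sigma_{\max}]$. For each unit vector $u\in\T_x\M$, the curve $\Gamma(t)=\retr_x(tu)$ satisfies $\norm{\Gamma''(0)}\le\tau$.
\end{assumption}

\subsection{Non-asymptotic convergence}

Let $\Delta=f(x_0)-f_{\rm low}>0$. For $\chi\ge1$ we use the original parameters, with $K$ rounded to an integer:
\begin{equation}\label{eq.param}
\eta=\frac1{4l},\quad
\theta=\frac{\rho^{7/4}\epsilon^{1/4}}{l},\quad
B=\frac1{8\chi^2}\sqrt{\frac\epsilon\rho},\quad
K=\left\lceil\frac{\chi\rho^{5/4}}{4\epsilon^{1/4}}\right\rceil,\quad
0<\mu_0\le\frac{\sqrt{3lB/\rho}}{d^{1/4}}.
\end{equation}
Below, ``sufficiently small $\epsilon$'' refers to a threshold that depends only on $\Delta$ and the constants in the assumptions. The proofs are in Appendix~\ref{sec.proofs}.

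\begin{theorem}\label{thm.first}
Let Assumptions~\ref{as.grad}--\ref{as.retr} hold. Use \eqref{eq.param} with
\[
\chi=1,\qquad r=0,\qquad 0<\mu\le Bd^{-1/4}.
\]
For every $x_0\in\M$ and sufficiently small $\epsilon>0$, Algorithm 1 outputs an $\epsilon$-approximate first-order stationary point after $\bigO(\Delta d\,\epsilon^{-7/4})$ function queries.
\end{theorem}

\begin{theorem}\label{thm.second}
Let Assumptions~\ref{as.grad}--\ref{as.retr} hold and let $\delta\in(0,1)$. Use \eqref{eq.param} with
\[
\chi\ge\log\frac d{\delta\epsilon},\qquad r=\frac{\theta B}{6K},\qquad 0<\mu\le Bd^{-1/2}.
\]
For every $x_0\in\M$ and sufficiently small $\epsilon>0$, Algorithm 1 produces its output after $\bigO(\Delta d\,\chi^6\epsilon^{-7/4})$ function queries. With probability at least $1-\delta$, the output is an $\epsilon$-approximate second-order stationary point.
\end{theorem}

\begin{remark}
These statements contain Theorems 4.1 and 4.2 of \citet{he2024}. Taking $\chi=\Theta(\log\frac d{\delta\epsilon})$ gives their factor $\log^6\frac d{\delta\epsilon}$. Our bound on $\mu_0$ is their $\bigO(\epsilon^{1/4}d^{-1/4}\chi^{-1})$, with the constant that their proof requires. Their choices $\mu=\bigO(\epsilon^{5/8}d^{-1/4})$ and $\mu=\bigO(\epsilon^{7/8}d^{-1/2}\chi^{-3})$ lie in our respective ranges for small $\epsilon$.
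\end{remark}

\paragraph{Why does the objective decrease?} For a convex function $h$, the usual energy estimate for \eqref{eq.update} starts from $h(y_k)-h(s_k)\le\inner{\nabla h(y_k)}{y_k-s_k}$. Without convexity this fails by a quadratic term, which is too large to absorb. However, $s_{k-1}$ lies on the same line as $s_k$ and $y_k$, so its value can be used to cancel that term. For $\theta=0$ the result is the classical backward difference formula
\[
\tfrac32h(y_k)-2h(s_k)+\tfrac12h(s_{k-1})=\inner{\nabla h(y_k)}{y_k-s_k}+\bigO(\norm{s_k-s_{k-1}}^3).
\]
The convex argument then goes through, because the extra function values telescope.

\paragraph{Why can the smoothing parameter be larger?} The escape argument compares two runs whose initial points are very close. If the estimation errors of the runs are bounded separately, they must be small relative to that initial distance. But both runs use the same smooth map $g_x(\cdot;\mu)$. The difference of their errors is therefore bounded by a small multiple of their distance, however small that distance is.

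\section{Conclusions}

The query bounds of RAZGD follow from a three-point difference formula and the growth of one linear recurrence. No change to the algorithm is needed, and the smoothing parameter in the tangent space step can be of order $\sqrt\epsilon$, up to factors in $d$ and logarithms.

\appendix

\section{Further Related Work}\label{sec.related}

\paragraph{Nonconvex acceleration.} The restart test and the averaged output are due to \citet{li2022restarted}. Lemmas~\ref{lem.ball} and~\ref{lem.small} are their arguments, as adapted by \citet{he2024}, and we claim no novelty for them. The averaging step is a case of the Jensen-type inequality of \citet{marumo2024}. Working in a fixed tangent space comes from \citet{cb2019,cb2022}.

\citet{marumo2024} already exploit the collinearity of $s_{k-1},s_k,y_k$, to relate the three \emph{gradients}. Their potential contains $\inner{\nabla h(s_{k-1})}{s_k-s_{k-1}}$ and $\norm{\nabla h(s_{k-1})}^2$. We relate the three \emph{values}, so the only gradient that appears is the one the algorithm estimates. Lemma~\ref{lem.three} is the second-order backward differentiation formula on an uneven grid; we have not seen it used for this purpose. Recent analyses by \citet{ushiyama2026}, \citet{hermant2026} and \citet{he2026} reach the rate $\epsilon^{-7/4}$ for other algorithms, with exact gradients and first-order guarantees.

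\paragraph{Escaping saddle points.} Coupling two runs to show that the set of stuck initial points is thin is due to \citet{jin2017}. \citet{jin2018accelerated} extended it to momentum, using variation of constants and induction. Lemma~\ref{lem.growth} keeps this plan, but compares every term with a power of a single root, which makes their matrix estimates unnecessary. Other methods add a separate search for negative curvature \citep{zhangli2021,zhang2022zeroth}, and \citet{zhanggu2023} give accelerated zeroth-order methods in Euclidean space. The first bound of Lemma~\ref{lem.estimator} is standard \citep{zhang2022zeroth}. Derivatives of finite-difference estimators appear in the stable manifold arguments of \citet{flokas2019} and \citet{he2024}; we use a quantitative bound on them in the coupling.

\section{Discussion of Assumptions}

As in \citet{he2024}, function values are exact. Three details of our proof differ from theirs.

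First, Assumption~\ref{as.retr} controls the acceleration of $t\mapsto\retr_x(s+tu)$ only for $s=0$, whereas the original proof applies the bound at $s=y^*$. Lemma~\ref{lem.transfer} uses only the stated assumption.

Second, their escape lemma (Lemma E.8) uses $\eta\sqrt{\rho\epsilon}\ge\theta^2$, which under \eqref{eq.param} means $l\ge4\rho^3$. We need no relation between $l$ and $\rho$.

Third, that lemma controls the failure probability $\delta$ of a single tangent space step, and requires an estimation error proportional to $\delta$. We sum the failure probabilities over all steps. This costs no power of $\epsilon$ in $\mu$, because our condition on $\mu$ depends on $\delta$ only through $\chi$.

\section{Auxiliary Lemmas}

\begin{lemma}[Three-point inequality]\label{lem.three}
Let $\beta\in[0,1]$, and let $h$ have a $\rho$-Lipschitz Hessian on a ball containing $s-v$ and $y=s+\beta v$. Put $c_1=\frac{1+2\beta}{1+\beta}\in[1,\frac32]$ and $c_2=\frac{\beta^2}{1+\beta}\in[0,\frac12]$. Then
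\[
c_1\big(h(y)-h(s)\big)-c_2\big(h(s)-h(s-v)\big)\le\beta\inner{\nabla h(y)}{v}+\rho\norm v^3 .
\]
\end{lemma}

\begin{proof}
Let $\psi(t)=h(y)-h(y-tv)$. Since $c_1+c_2=1+\beta$, the left side equals $(1+\beta)\psi(\beta)-c_2\psi(1+\beta)$. Expand $\psi$ to second order at $0$. The linear terms give $\beta\psi'(0)=\beta\inner{\nabla h(y)}v$, and the quadratic terms cancel. The remainders total at most $\frac\rho6\norm v^3\big((1+\beta)\beta^3+\beta^2(1+\beta)^2\big)\le\rho\norm v^3$.
\end{proof}

\begin{lemma}[Growth of a perturbed recurrence]\label{lem.growth}
Let $\theta\in(0,1)$, $\beta=1-\theta$ and $\omega\ge\theta$. Let $A$ be symmetric positive definite with largest eigenvalue $a>1+2\omega^2$. Suppose that $w_{-1}=w_0$ is an eigenvector for $a$, and that for $0\le k<K$,
\[
w_{k+1}=A\hat w_k+\phi_k,\qquad \hat w_k=(1+\beta)w_k-\beta w_{k-1},\qquad \norm{\phi_k}\le\frac{\omega}{16K}\norm{\hat w_k}.
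\]
Then $\norm{w_K}\ge\frac14(1+\omega)^K\norm{w_0}$.
\end{lemma}

\begin{proof}
Normalize $\norm{w_0}=1$. For each eigenvalue $\alpha$ of $A$, let $P_\alpha(z)=z^2-\alpha((1+\beta)z-\beta)$. Since $P_a(1+\omega)\le\omega^2+\theta\omega-(a-1)<0$, the polynomial $P_a$ has real roots $\nu<\lambda$ with $\lambda>1+\omega$.

The roots of every $P_\alpha$ can be labelled so that $|z_1|<1$ and $|z_2|\le\lambda$. Indeed, nonreal roots force $1-\alpha=P_\alpha(1)>0$, so their modulus is $\sqrt{\alpha\beta}<1$. Real roots are positive, and their reciprocals sum to $1+1/\beta>2$. Hence the smaller is below $1$, and the larger is at most $\lambda$ because $P_\alpha(\lambda)\ge P_a(\lambda)=0$.

By linearity,
\[
w_k=p_kw_0+\sum_{j=0}^{k-1}G_{k-1-j}\,\phi_j ,
\]
where $p_kw_0$ and $G_k$ solve the unperturbed recurrence with $p_{-1}=p_0=1$ and $G_{-1}=0$, $G_0=I$. On the $\alpha$-eigenspace, $G_k$ is the scalar $\sum_{i=0}^kz_1^{k-i}z_2^i$. Thus $\norm{G_k}\le\sum_{i=0}^k\lambda^i\le\lambda^{k+1}/\omega$. Also $p_k=\kappa\lambda^k+(1-\kappa)\nu^k$, where $\kappa/\lambda+(1-\kappa)/\nu=1$. As $1/\lambda<1<\frac12(1/\lambda+1/\nu)$, we have $\frac12<\kappa<1$, so $\frac12\lambda^k\le p_k\le\lambda^k$ for $k\ge0$.

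We show by induction that $\norm{w_k-p_kw_0}\le\frac14\lambda^k$ for $0\le k\le K$. If this holds for all $0\le j<k$, then $\norm{\hat w_j}\le3\cdot\frac54\lambda^j\le4\lambda^j$ for those $j$, and
\[
\norm{w_k-p_kw_0}\le\sum_{j=0}^{k-1}\frac{\lambda^{k-j}}\omega\cdot\frac\omega{16K}\cdot4\lambda^j\le\frac{\lambda^k}4 .
\]
Therefore $\norm{w_K}\ge p_K-\frac14\lambda^K\ge\frac14\lambda^K$.
\end{proof}

\section{Approximation Error of the Estimator}

\begin{lemma}\label{lem.estimator}
Let Assumption~\ref{as.hess} hold, and write $h=\hat f_x$ and $g=g_x(\cdot;\mu)$. If $\norm s+\mu\le b$, then
\[
\norm{g(s)-\nabla h(s)}\le\frac{\rho\mu^2\sqrt d}6,\qquad
\norm{\mathrm{D}g(s)-\nabla^2h(s)}\le\frac{\rho\mu\sqrt d}2 .
\]
\end{lemma}

\begin{proof}
The $i$-th coordinate of $g(s)$ is the mean of $\inner{\nabla h(s+te_i)}{e_i}$ over $t\in[-\mu,\mu]$. Expand this at $t=0$. The linear term has mean zero and the remainder is at most $\rho t^2/2$, so the coordinate has error at most $\rho\mu^2/6$. The gradient of the same coordinate is the mean of $\nabla^2h(s+te_i)e_i$, which is within $\rho\mu/2$ of $\nabla^2h(s)e_i$. Sum the squares over $i$, and bound the operator norm by the Frobenius norm.
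\end{proof}

\section{Proofs of the Non-asymptotic Results}\label{sec.proofs}

Throughout, Assumptions~\ref{as.grad}--\ref{as.retr} and \eqref{eq.param} hold, with $r\le\theta B/(6K)$ and $\mu\le Bd^{-1/4}$. This covers both theorems. Before $K$ is rounded, $128\chi\,\eta\rho BK=\theta$. Hence for small $\epsilon$, uniformly in $\chi\ge1$ and $d$,
\begin{equation}\label{eq.small}
100\,\eta\rho BK\le\theta\le\tfrac12,\qquad K\ge8\chi,\qquad \rho B\le\tfrac l2,\qquad \max\{5B,\mu_0\}\le b .
\end{equation}
We measure progress in units of
\[
Q=\frac{\theta B^2}{\eta K}=\Theta(\epsilon^{3/2}\chi^{-5}),\qquad\text{for which}\qquad 100\rho B^3\le Q\le\frac{lB^2}4 .
\]
By Lemma~\ref{lem.estimator}, the error of $g_x(0;\mu_0)$ is at most $lB/2$. The error of $g_x(s;\mu)$ is at most $E:=\rho B^2$ whenever $\norm s\le3B$.

\subsection{Gradient descent step}

\begin{lemma}\label{lem.gd}
A gradient descent step decreases $f$ by at least $Q/6$.
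\end{lemma}

\begin{proof}
The step has direction $-g$ and length $\zeta=\min\{\eta\norm g,b\}\ge B/4$. The error of $g$ is at most $\norm g/2$. By Assumption~\ref{as.grad}, the decrease is at least $\frac12\zeta\norm g-\frac l2\zeta^2\ge\frac38\zeta\norm g\ge\frac3{32}lB^2\ge Q/6$.
\end{proof}

\subsection{Tangent space step: function value decrease}

Fix a tangent space step at $x=x_t$, and let $n\le K$ be the number of updates it performs. Write
\[
h=\hat f_x,\quad \beta=1-\theta,\quad g_k=g_x(y_k;\mu),\quad v_k=s_k-s_{k-1},\quad S_k=\sum_{j=1}^k\norm{v_j}^2 .
\]
Then $v_0=0$, $y_k=s_k+\beta v_k$ and $v_{k+1}=\beta v_k-\eta g_k$. Since the step was called, $\norm{\nabla h(0)}\le\frac32lB$.

\begin{lemma}\label{lem.ball}
We have $\sum_{j=1}^k\norm{v_j}\le B$ for $k<n$, and also for $k=K$ if the step does not trigger. For $k<n$, we have $\norm{y_k-\xi}\le2B$ and $\norm{y_k}\le3B$. All iterates lie in $\mathbb{B}_{x,b}$.
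\end{lemma}

\begin{proof}
If the step has not triggered by index $k$, then $\sum_{j=1}^k\norm{v_j}\le\sqrt{kS_k}\le B$. With $\norm\xi\le B$, this bounds $s_k$ and $y_k$ for $k<n$. Finally, $\norm{g_{n-1}}\le\frac32lB+3lB+E\le5lB$, so $\norm{s_n}\le3B+\frac54B\le b$.
\end{proof}

\begin{lemma}\label{lem.decrease}
A tangent space step that triggers decreases $f$ by at least $Q/6$.
\end{lemma}

\begin{proof}
Let $F_k=h(s_k)-h(\xi)$, so $F_{-1}=F_0=0$. For $k<n$, Assumption~\ref{as.grad} and Young's inequality give
\[
h(s_{k+1})-h(y_k)\le-\tfrac78\eta\norm{g_k}^2+\eta E\norm{g_k}\le-\tfrac12\eta\norm{g_k}^2+\tfrac23\eta E^2 .
\]
Multiply by $c_1\in[1,\frac32]$ and add Lemma~\ref{lem.three} for $(s,v)=(s_k,v_k)$. With $R_k=\rho\norm{v_k}^3+E\norm{v_k}+\eta E^2$, we obtain
\begin{align*}
c_1(F_{k+1}-F_k)-c_2(F_k-F_{k-1})
&\le\beta\inner{g_k}{v_k}-\frac\eta2\norm{g_k}^2+R_k\\
&=\frac{\beta^2\norm{v_k}^2-\norm{v_{k+1}}^2}{2\eta}+R_k .
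\end{align*}
By Lemma~\ref{lem.ball} and \eqref{eq.small}, $\sum_{k<n}R_k\le\rho B^3+EB+K\eta E^2\le3\rho B^3$. Summing over $k<m$ and using $1-\beta^2\ge\theta$ gives
\begin{equation}\label{eq.sum}
c_1F_m\le c_2F_{m-1}-\frac\theta{2\eta}S_m+3\rho B^3\qquad(1\le m\le n).
\end{equation}
Since $c_1\ge1$ and $0\le c_2\le\frac12$, induction yields $F_m\le6\rho B^3$ for all $m\le n$. The step triggers, so $S_n>B^2/K$. Then \eqref{eq.sum} gives $c_1F_n\le-Q/2+6\rho B^3\le-0.44\,Q$, and hence $F_n\le-Q/4$.

The perturbation costs $h(\xi)-h(0)\le\frac32lBr+\frac l2r^2\le2lBr\le Q/12$. Therefore $f(x_{t+1})-f(x_t)=h(s_n)-h(0)\le-Q/6$.
\end{proof}

\subsection{Tangent space step: small Riemannian gradient}

\begin{lemma}\label{lem.small}
If the step does not trigger, then $\norm{\nabla h(y^*)}=\bigO(\epsilon)$ and $\norm{\grad f(x_{t+1})}=\bigO(\epsilon)$.
\end{lemma}

\begin{proof}
Summing $\eta g_k=\beta v_k-v_{k+1}$ gives
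\[
\eta\sum_{k=0}^{K_0}g_k=-\theta(s_{K_0}-\xi)-v_{K_0+1}.
\]
The index $K_0$ is a minimizer among at least $K/2$ indices, so $\norm{v_{K_0+1}}^2\le2S_K/K\le2B^2/K^2$. Also $K_0+1\ge K/2$.

Expand $\nabla h(y_k)$ about $y^*$ and average over $0\le k\le K_0$. The linear terms cancel. The mean of $\norm{y_k-y^*}^2$ is at most the mean of $\norm{y_k-\xi}^2$, so the mean remainder is at most $2\rho B^2$. Thus
\[
\norm{\nabla h(y^*)}\le2\rho B^2+E+\frac2{\eta K}\Big(\theta B+\frac{\sqrt2B}K\Big)\le\Big(5+\frac{23\,l}{\rho^3}\Big)\epsilon .
\]
By \eqref{eq.chain} and Assumption~\ref{as.retr}, $\norm{\grad f(x_{t+1})}\le\norm{\nabla h(y^*)}/\sigma_{\min}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.first}}\label{sec.count}

\begin{proof}
We argue for general $\chi$ and $r$. By Lemmas~\ref{lem.gd} and~\ref{lem.decrease}, every iteration before the one producing the output decreases $f$ by at least $Q/6$, whatever perturbations are drawn. So there are at most $N=1+6\Delta/Q$ iterations, and $N=\bigO(\Delta\chi^5\epsilon^{-3/2})$ once $Q\le\Delta$. Each iteration uses at most $2d(K+1)$ queries, for a total of $\bigO(\Delta d\,\chi^6\epsilon^{-7/4})$. By Lemma~\ref{lem.small}, the output is an $\epsilon$-approximate first-order stationary point. Now take $\chi=1$ and $r=0$.
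\end{proof}

\subsection{Proof of Theorem~\ref{thm.second}}

From here on, $r=\theta B/(6K)$ and $\mu\le Bd^{-1/2}$. Set
\[
\omega=\max\Big\{\theta,\frac{8\chi}K\Big\}=\bigO(\epsilon^{1/4}),\qquad \gamma=\frac{2\omega^2}\eta=\bigO(\sqrt\epsilon),\qquad H=\nabla^2h(0).
\]
By \eqref{eq.small} we have $\omega\le1$, so $(1+\omega)^K\ge e^{\omega K/2}\ge e^{4\chi}$.

\begin{lemma}\label{lem.escape}
If $\lambda_{\min}(H)<-\gamma$, the step fails to trigger with probability at most $48\,dK\theta^{-1}e^{-4\chi}$.
\end{lemma}

\begin{proof}
Let $\mathcal X\subset\mathbb{B}_{x,r}$ be the closed set of initial points for which the step does not trigger. Let $u$ be an eigenvector for $\lambda_{\min}(H)$. Consider two runs started at distinct $\xi,\xi'\in\mathcal X$ with $\xi-\xi'$ parallel to $u$. Put $w_k=s_k-s_k'$, so that $\hat w_k=y_k-y_k'$.

On $\mathbb{B}_{x,3B}$, Lemma~\ref{lem.estimator} gives $\norm{\mathrm{D}g_x(\cdot;\mu)-H}\le3\rho B+\frac12\rho\mu\sqrt d\le4\rho B$. Integrating along the segment from $y_k'$ to $y_k$, we get
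\[
w_{k+1}=(I-\eta H)\hat w_k+\phi_k,\qquad \norm{\phi_k}\le4\eta\rho B\norm{\hat w_k}\le\frac\omega{16K}\norm{\hat w_k},
\]
by \eqref{eq.small}. The operator $A=I-\eta H\succeq\frac34I$ has top eigenvector $u$, with eigenvalue above $1+2\omega^2$. Lemma~\ref{lem.growth} gives $\norm{w_K}\ge\frac14e^{4\chi}\norm{\xi-\xi'}$, whereas Lemma~\ref{lem.ball} gives $\norm{w_K}\le4B$.

Thus every line parallel to $u$ meets $\mathcal X$ in a set of diameter at most $16Be^{-4\chi}$. Let $V$ be the $(d-1)$-dimensional volume of $\mathbb{B}_{x,r}\cap u^\perp$. By Fubini's theorem, $\mathcal X$ has volume at most $16Be^{-4\chi}V$. The ball contains a double cone of volume $2rV/d$. The ratio of these two quantities is $48\,dK\theta^{-1}e^{-4\chi}$.
\end{proof}

\begin{lemma}\label{lem.transfer}
If the step does not trigger and $\lambda_{\min}(H)\ge-\gamma$, then $\lambda_{\min}(\Hess f(x_{t+1}))\ge-\bigO(\sqrt\epsilon)$.
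\end{lemma}

\begin{proof}
Write $x^+=x_{t+1}$ and $L=\sigma_{\max}/\sigma_{\min}$, and take $\epsilon$ so small that $3B+L\sqrt\epsilon<b$. For a unit vector $u\in\T_{x^+}\M$, the curve $\Gamma(\zeta)=\retr_{x^+}(\zeta u)$ has speed at most $\sigma_{\max}$ on $[0,\sqrt\epsilon]$. By the inverse function theorem it lifts locally as $\Gamma(\zeta)=\retr_x(z(\zeta))$, with $z(0)=y^*$ and $\norm{z'}\le L$. The lift extends to the whole interval, because it is Lipschitz and stays within distance $3B+L\sqrt\epsilon<b$ of the origin.

Let $\varphi=f\circ\Gamma=h\circ z$. The segment from $y^*$ to $z(\sqrt\epsilon)$ has length at most $L\sqrt\epsilon$, and Assumption~\ref{as.hess} gives $\nabla^2h\succeq-\bigO(\sqrt\epsilon)I$ on it. Taylor's formula for $h$ and Lemma~\ref{lem.small} therefore yield
\[
\varphi(\sqrt\epsilon)-\varphi(0)\ge-\bigO(\epsilon^{3/2}).
\]
On the other hand, $\varphi(\zeta)=\hat f_{x^+}(\zeta u)$, so $\varphi''$ is $\rho$-Lipschitz and $|\varphi'(0)|\le\norm{\grad f(x^+)}=\bigO(\epsilon)$. Hence
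\[
\varphi(\sqrt\epsilon)-\varphi(0)\le\tfrac\epsilon2\varphi''(0)+\bigO(\epsilon^{3/2}).
\]
It follows that $\varphi''(0)\ge-\bigO(\sqrt\epsilon)$. By \eqref{eq.chain} and Assumption~\ref{as.retr},
\[
\inner{\Hess f(x^+)u}u\ge\varphi''(0)-\tau\norm{\grad f(x^+)}\ge-\bigO(\sqrt\epsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.second}]
The query bound and first-order stationarity were proved in Section~\ref{sec.count}. By Lemma~\ref{lem.transfer}, the output is an $\epsilon$-approximate second-order stationary point unless one of the at most $N$ iterations is a tangent space step that has $\lambda_{\min}(H)<-\gamma$ and does not trigger. Apply Lemma~\ref{lem.escape} to each iteration, conditionally on the past. The probability of this event is at most
\[
48\,NdK\theta^{-1}e^{-4\chi}=\bigO(\Delta d\,\epsilon^{-2})\cdot\chi^6e^{-\chi}\cdot e^{-3\chi}\le\bigO(\Delta\epsilon)\,\delta,
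\]
since $\chi^6e^{-\chi}$ is bounded and $e^{-\chi}\le\delta\epsilon/d$. For sufficiently small $\epsilon$, this is at most $\delta$.
\end{proof}

\end{document}
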